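# Cutoff and Optimal Mixing for SK and Mixed p-Spin Glauber Dynamics at Fields above $\beta\sqrt{2\log(1+\beta)+O(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Glauber dynamics for Gaussian mixed $p$-spin Ising models, including the SK model. Local fields have variance $\beta^2$, and the mixture has a bounded third moment. Fix $\beta>0$ and a uniform field $h\ge\beta\sqrt{2\log(1+\beta)+\gamma}$, where $\gamma$ exceeds a constant depending only on the mixture. With high probability, the lazy chain mixes from every start in $\lceil 20n\log(n/\varepsilon)\rceil$ steps, and the continuous-time chain has cutoff at time $(\frac12+O(\gamma^{-1/2}))\log n$. This improves the $O_\beta(n^2)$ bound of [1] and lowers the field it requires. For the SK model our threshold is $1+O(1/\log\beta)$ times the de Almeida–Thouless (AT) field as $\beta\to\infty$. We do not reach the AT line itself.

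## 1 Introduction

### 1.1 The abstract result

Let $\mu\propto e^H$ on $\{\pm1\}^n$, with $H$ multilinear. Write $J=\nabla^2H$, and let $v_i(x)$ be the conditional variance of spin $i$ given the other spins. Let $P_t=e^{tL}$ be the heat-bath semigroup with rate one at each site. A vector of weights is identified with the corresponding diagonal matrix.

**Theorem 1.1 (Informal version of Theorems 3.6 and 3.8).** *Suppose that $\|J\|_{\rm op}$ is bounded and that the following hold.*

1. *A bounded function $\Psi$ with increments $O(1/n)$ has negative drift outside a sublevel set. Call a larger sublevel set the core.*
2. *A family of weights, bounded away from zero, dominates every coordinate vector and every $v(x)$ with $x$ in the core. For any two weights $w,w'$ in the family, $\|w^{1/2}Jw'^{1/2}\|_{\rm op}\le\theta\le1/25$ on the core.*

*Then, for large $n$, at every configuration and for every $f$,*
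$$|\nabla P_tf|^2\le Ke^{-2(1-2\theta)t}P_t|\nabla f|^2,$$
*with $K$ independent of $n$. The mixing time is $O(\log n)$. Under mild bounds on the local fields there is cutoff.*

### 1.2 Spin glasses and earlier work

Consider the SK measure $\mu(x)\propto\exp\{\frac\beta2x^\top Wx+h\sum_ix_i\}$ with $W_{ij}\sim N(0,1/n)$. Fix $\beta>0$ and
$$h\ge\beta\sqrt{2\log(1+\beta)+\gamma},\tag{1}$$
where $\gamma$ is at least a universal constant. Corollary 5.2 shows that, with high probability, the continuous-time dynamics has cutoff and
$$\tfrac12\log n-O(1)\le t_{\rm mix}(\varepsilon)\le\big(\tfrac12+C\gamma^{-1/2}\big)\log n,\qquad {\rm gap}_{\rm ct}(\mu)\ge1-C\gamma^{-1/2}.$$
The constant $C$ does not depend on $\beta$ or $h$. The same holds for mixed $p$-spin models, and Theorem 5.1 allows site-dependent fields of either sign.

The AT field of the SK model [4] satisfies $h_{\rm AT}^2=\beta^2(2\log\beta+\log\frac8{9\pi}+o(1))$ as $\beta\to\infty$. Thus (1) differs from it only in the additive constant under the square root.

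Three earlier papers treat the SK model at low temperature in a strong field.

- Bandeira, El Alaoui and Rödder [2] proved polynomial mixing for a sufficiently large field.
- The note [1] uses a field $(8\sqrt2+o(1))\beta\sqrt{\log\beta}$. It obtains a gap of order $1/(\beta^2\log\beta)$ and $O_\beta(n^2)$ steps. It announces a $p$-spin extension but contains no proof of one.
- Paliy and Sohn [3] proved a modified log-Sobolev inequality, and hence $O(n\log n)$ steps, for $h\ge C(1+\beta\sqrt{\log(1+\beta)})$. Their $C$ is unspecified, and their prefactor depends on $\beta$ and $h$.

Compared with these, we obtain the AT constant $\sqrt2$, cutoff, a universal prefactor, and higher-order interactions. Unlike [3], we prove no modified log-Sobolev inequality, and our field must be chosen independently of the disorder.

At high temperature, Wang [5] proved $O(n\log n)$ mixing for the SK model with $\beta<1/2$ in every field. At zero field, a spectral gap and cutoff hold for all $\beta<1$ [6]. For mixed $p$-spin models at small $\beta$, see [7, 8].

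Several ideas are borrowed. A core with small principal submatrices, combined with a drift toward it, appears in [1, 3], and the submatrix condition also in [2]. Our gradient computation is of Bakry–Émery type [9]; see [10] for variable curvature and [5] for an integrated version in spin glasses. The passage from local Poincaré inequalities to cutoff adapts arguments of Pedrotti and Salez [11]. First-moment counts of local maxima go back to [12]; see [13] for mixed models in a field.

The new ingredients are a bound on Hessian submatrices at all scales, in which a set of sites is charged by its local fields at a ground state, and a gradient norm defined as a maximum over weights. The first removes the logarithmic loss of a union bound over sets. The second allows the set of nearly free spins to change along the trajectory.

### 1.3 Organization

Section 2 fixes notation. Section 3 proves the deterministic criterion and its consequences for mixing and cutoff. Section 4 collects the Gaussian tools, and Section 5 verifies the criterion for mixed $p$-spin models.

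## 2 Preliminaries

### 2.1 Discrete derivatives

We identify $f:\{\pm1\}^n\to\mathbb R$ with its multilinear extension. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. If $x^{(i)}$ denotes $x$ with spin $i$ reversed, then
$$\Delta_if(x):=f(x^{(i)})-f(x)=-2x_i\partial_if(x).$$
The value of a multilinear function at $z\in[-1,1]^n$ is its average under the product measure with mean $z$. Applying this to $\nabla f$ along a segment gives
$$\max f-\min f\le2\sqrt n\max_{x\in\{\pm1\}^n}|\nabla f(x)|.\tag{2}$$

### 2.2 The heat-bath semigroup

For $\mu\propto e^H$ put
$$y_i=\partial_iH,\quad J_{ij}=\partial_i\partial_jH,\quad m_i=\tanh y_i,\quad v_i=1-m_i^2,\quad c_i=\tfrac12(1-x_im_i).$$
The flip rates satisfy $c_i\ge v_i/4$ and $c_i\ge\frac12e^{-2|y_i|}$. The generator and the carré du champ are
$$Lf=\sum_ic_i\Delta_if=\sum_i(m_i-x_i)\partial_if,\qquad \Gamma(f)=L(f^2)-2fLf=4\sum_ic_i(\partial_if)^2.$$
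The Dirichlet form is $\frac12\mu(\Gamma(f))$, and ${\rm gap}_{\rm ct}(\mu)$ is the least positive eigenvalue of $-L$. Differentiating $u\mapsto P_{t-u}[(P_uf)^2]$ gives
$${\rm Var}_{P_t(x,\cdot)}(f)=\int_0^tP_{t-u}\Gamma(P_uf)(x)\,du.\tag{3}$$

Let $d_x(t)=\|P_t(x,\cdot)-\mu\|_{\rm TV}$, $d(t)=\max_xd_x(t)$ and $t_{\rm mix}(\varepsilon)=\inf\{t:d(t)\le\varepsilon\}$. The lazy random-scan kernel is $P_{\rm lazy}=I+L/(2n)$. Its distance $d_{\rm lazy}$ and mixing time $t^{\rm lazy}_{\rm mix}$ are defined in the same way.

### 2.3 Means of overlapping measures

**Lemma 2.1.** *If $\|\nu-\mu\|_{\rm TV}\le1-\varepsilon$, then for every $f$,*
$$|\nu(f)-\mu(f)|\le\varepsilon^{-1/2}\big({\rm Var}_\nu(f)^{1/2}+{\rm Var}_\mu(f)^{1/2}\big).$$

*Proof.* Integrate $|\nu(f)-\mu(f)|\le|f-\nu(f)|+|f-\mu(f)|$ against $\nu\wedge\mu$, which has mass at least $\varepsilon$, and apply Cauchy–Schwarz. □

## 3 The abstract gradient-contraction theorem

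### 3.1 Drift and Hessian certificates

Fix $B\ge1$, $r>0$ and $\theta\in(0,1/25]$, and set $\lambda=1-2\theta$. In this section $K$ denotes a constant depending only on $(B,r,\theta)$, which may change from line to line. We take $n$ large in terms of these parameters.

**Assumption 3.1 (Drift certificate).** *There is $\Psi:\{\pm1\}^n\to[0,B]$ with $|\Delta_i\Psi|\le B/n$ for all $i$, such that $L\Psi\le-r/4$ on $\{\Psi\ge r\}$.*

The core is $\mathcal A=\{\Psi\le2r\}$.

**Assumption 3.2 (Weighted Hessian certificate).** *We have $\|J(x)\|\le B$ for all $x$, and there is a finite family $\mathcal W\subset[1/B,1]^n$ such that:*

*(a) for every $i$, some $w\in\mathcal W$ has $w_i=1$;*

*(b) for every $x\in\mathcal A$, some $w\in\mathcal W$ satisfies $v(x)\le w$ coordinatewise;*

*(c) $\|w^{1/2}J(x)w'^{1/2}\|\le\theta$ for all $x\in\mathcal A$ and $w,w'\in\mathcal W$.*

The norm of a matrix bounds the norm of each row. So (a) and (c) give, on $\mathcal A$,
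$$|J_{ij}|\le\theta,\qquad\sum_jJ_{ij}^2w_j\le\theta^2\quad\text{for all }i\text{ and all }w\in\mathcal W.\tag{4}$$

### 3.2 Evolution of weighted gradients

**Lemma 3.3 (Commutation).** *Let $g_i=\partial_if$ and $M_{ij}=\partial_im_j$. Then*
$$\partial_iLf=Lg_i-g_i+\sum_jM_{ij}\,(g_j+x_ix_j\Delta_jg_i).\tag{5}$$
*Moreover $M_{ij}=J_{ij}v_j(1+\delta_{ij})$, where*
$$|\delta_{ij}|\le4|J_{ij}|e^{4|J_{ij}|},\qquad M_{ij}^2/c_j\le4e^{8|J_{ij}|}J_{ij}^2v_j.\tag{6}$$

*Proof.* Differentiate $Lf=\sum_j(m_j-x_j)g_j$. The term $j=i$ contributes $-g_i$. For $j\ne i$ use the product rule $\partial_i(ab)(x)=a(x)\partial_ib(x)+\partial_ia(x)\,b(x^{(i)})$. Its first terms sum to $Lg_i$. In its second terms,
$$g_j(x^{(i)})=g_j-2x_i\partial_i\partial_jf=g_j+x_ix_j\Delta_jg_i.$$
Since $M_{ii}=0$, this proves (5).

Reversing spin $i$ changes $y_j$ by $-2x_iJ_{ij}$. Hence
$$M_{ij}=J_{ij}\int_0^1{\rm sech}^2(y_j-2sx_iJ_{ij})\,ds.$$
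The function $\log{\rm sech}^2$ is 2-Lipschitz, so the integral lies between $v_je^{-4|J_{ij}|}$ and $v_je^{4|J_{ij}|}$. Together with $c_j\ge v_j/4$, this gives (6). □

Now let $g_i=\partial_iP_tf$, and define
$$Q_w=\sum_iw_ig_i^2,\qquad G_w=\sum_iw_i\Gamma(g_i),\qquad Q=\max_{w\in\mathcal W}Q_w.$$

**Lemma 3.4 (Local inequality).** *There is $K_0=K_0(B)$ such that, for every $w\in\mathcal W$,*
$$\Big(\frac d{dt}-L\Big)Q_w\le-2Q_w-\tfrac12G_w+3\theta Q+K_0\mathbf 1_{\mathcal A^c}Q_w.$$

*Proof.* By (5), the left side equals $-2Q_w-G_w+2T_1+2T_2+2T_3$, where
$$T_1=\sum_{i,j}w_ig_iJ_{ij}v_jg_j,\qquad T_2=\sum_{i,j}w_ig_iJ_{ij}\delta_{ij}v_jg_j,\qquad T_3=\sum_{i,j}w_ig_iM_{ij}x_ix_j\Delta_jg_i.$$
The inequality $2ab\le a^2/2+2b^2$, applied termwise, gives
$$2|T_3|\le\tfrac12G_w+2Q_w\max_i\sum_jM_{ij}^2/c_j.\tag{7}$$

Suppose $x\in\mathcal A$, and choose $w'\in\mathcal W$ with $v(x)\le w'$. Since $v_j^2/w'_j\le w_j'$, condition (c) gives $|T_1|\le\theta\sqrt{Q_wQ_{w'}}\le\theta Q$. By (4) and (6), $|\delta_{ij}|\le5|J_{ij}|$. Cauchy–Schwarz and (4) then give
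$$|T_2|\le5\Big(\sum_{i,j}w_ig_i^2J_{ij}^2w'_j\Big)^{1/2}\Big(\sum_{i,j}w_iJ_{ij}^2w_j'g_j^2\Big)^{1/2}\le5\theta^2Q.$$
The maximum in (7) is at most $4e^{8\theta}\theta^2\le6\theta^2$. The claim on $\mathcal A$ follows from $2\theta+22\theta^2\le3\theta$.

Outside $\mathcal A$, repeat these estimates using only $\|J\|\le B$ and $w_i,v_i\le1$. They give $|T_1|+|T_2|\le(B+4B^2e^{4B})|g|^2$, and the maximum in (7) is at most $4B^2e^{8B}$. Finally, $|g|^2\le BQ_w$. □

### 3.3 A multiplier for the region outside the core

**Lemma 3.5.** *There is $\Lambda:\{\pm1\}^n\to[1/K,1]$ such that*
$$L\Lambda\ge(K_0\mathbf 1_{\mathcal A^c}-K/n)\Lambda,\qquad|\Delta_i\Lambda|\le K\Lambda/n.$$

*Proof.* Put $k=2K_0/r^2$, $U=k(\Psi-r)_+^2$ and $\Lambda=e^{-U}$. Then $0\le U\le kB^2$ and $|\Delta_iU|\le2kB^2/n$. From $(a+b)_+^2\le a_+^2+2a_+b+b^2$ and Assumption 3.1,
$$LU\le2k(\Psi-r)_+L\Psi+kB^2/n\le-K_0\mathbf 1_{\mathcal A^c}+kB^2/n.$$
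Convexity of the exponential gives $L\Lambda\ge-\Lambda LU$. □

### 3.4 Main theorem

**Theorem 3.6 (Gradient contraction).** *Under Assumptions 3.1 and 3.2, for all $n\ge n_0(B,r,\theta)$, all $f$ and all $t\ge0$,*
$$|\nabla P_tf|^2\le Ke^{-2\lambda t}P_t|\nabla f|^2\quad\text{on }\{\pm1\}^n.\tag{8}$$

*Proof.* Set $\Phi_w=\Lambda Q_w$ and $\Phi=\Lambda Q$. Then
$$\Big(\frac d{dt}-L\Big)\Phi_w=\Lambda\Big(\frac d{dt}-L\Big)Q_w-Q_wL\Lambda-\sum_jc_j\,\Delta_j\Lambda\,\Delta_jQ_w.$$
We have $|\Delta_j(g_i^2)|\le n^{-1/2}g_i^2+(\sqrt n+1)(\Delta_jg_i)^2$. Therefore
$$\sum_jc_j|\Delta_jQ_w|\le\sqrt n\,Q_w+(\sqrt n+1)G_w.$$
By Lemma 3.5 the cross term is at most $Kn^{-1/2}\Lambda(Q_w+G_w)$ in absolute value. The terms containing $\mathbf 1_{\mathcal A^c}$ in Lemmas 3.4 and 3.5 cancel. So for large $n$, at every configuration,
$$\Big(\frac d{dt}-L\Big)\Phi_w\le-2\Phi_w+4\theta\Phi.$$

Apply Duhamel's formula and take the maximum over $w$:
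$$\Phi(t)\le e^{-2t}P_t\Phi(0)+4\theta\int_0^te^{-2(t-s)}P_{t-s}\Phi(s)\,ds.$$
For fixed $T$ and $x$, the function $\phi(t)=e^{2t}P_{T-t}\Phi(t)(x)$ thus satisfies $\phi(t)\le\phi(0)+4\theta\int_0^t\phi$ on $[0,T]$. Grönwall's inequality yields $\Phi(T)\le e^{-2\lambda T}P_T\Phi(0)$. This proves (8), because $K^{-1}|\nabla P_tf|^2\le\Phi(t)\le|\nabla P_tf|^2$. ∎

### 3.5 Worst-start mixing

**Corollary 3.7.** *In the setting of Theorem 3.6, for large $n$ and all $\varepsilon\in(0,1)$,*
$${\rm gap}_{\rm ct}(\mu)\ge\lambda,\qquad d(t)\le Kne^{-\lambda t},\qquad t_{\rm mix}^{\rm lazy}(\varepsilon)\le\lceil20n\log(n/\varepsilon)\rceil.$$

*Proof.* For the gap, apply (8) to a nonconstant eigenfunction and let $t\to\infty$. If $0\le f\le1$, then $|\nabla f|^2\le n/4$, so (2) and (8) give the bound on $d(t)$.

For the lazy chain, let $\Pi=I+L/n$, which is a stochastic matrix. For an integer $m\ge1$ put
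$$\psi(z)=\Big(\frac{1+z}2\Big)^me^{m(1-z)/4}=\sum_{k\ge0}\psi_kz^k.$$
Then $P_{\rm lazy}^m=\psi(\Pi)P_{m/(4n)}$. At $z=e^{i\varphi}$, with $s=\sin^2(\varphi/2)$, we have $|1+z|/2\le e^{-s/2}$ and ${\rm Re}(1-z)=2s$. Hence $|\psi|\le1$ and $|\psi'|\le2m$ on the unit circle. Cauchy–Schwarz and Parseval give
$$\sum_k|\psi_k|\le1+2m\pi/\sqrt6\le4m.$$
It follows that $d_{\rm lazy}(m)\le4m\,d(m/(4n))$. Since $\lambda\ge0.9$, the stated value of $m$ gives $d_{\rm lazy}(m)\le Kn^2(\varepsilon/n)^{3.5}\le\varepsilon$ for large $n$. □

### 3.6 Cutoff

Write $\omega_n=\log n/\log\log n$.

**Theorem 3.8.** *Suppose that Assumptions 3.1 and 3.2 hold and that*
$$\max_x|y(x)|\le B\sqrt n,\qquad\max_i\mu(|y_i|)\le B\sqrt{\log n}.\tag{9}$$
*Let $\varepsilon\in(0,1/2)$ and $n\ge n_0(B,r,\theta,\varepsilon)$. For every $x$ and $t$, if $d_x(t)\le1-\varepsilon$ then $d_x(t+K\omega_n)\le\varepsilon$. In particular,*
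$$t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)\le K\omega_n.\tag{10}$$
*Moreover,*
$$\tfrac12\log n-K_\varepsilon\le t_{\rm mix}(1-\varepsilon)\le t_{\rm mix}(\varepsilon)\le\frac{\log n}{2\lambda}+K\omega_n.\tag{11}$$

*Proof.* Write $\nu_t=P_t(x,\cdot)$ and $\nu_\infty=\mu$.

*Step 1: concentration at all times.* From (3), (8) and $\Gamma(f)\le4|\nabla f|^2$,
$${\rm Var}_{\nu_t}(f)\le K\nu_t(|\nabla f|^2),\qquad t\in[0,\infty].\tag{12}$$
The case $t=\infty$, here and in (13), follows by taking limits.

Fix $i$ and $t$, and let $F_s=P_{t-s}y_i$. Since $|\nabla y_i|\le B$, (8) gives $\sum_j(\Delta_jF_s)^2\le Ke^{-2\lambda(t-s)}$. For $q\in\mathbb R$, the function $\phi(s)=\nu_s(e^{qF_s})$ satisfies
$$\phi'(s)=\nu_s\Big(e^{qF_s}\sum_jc_j\big(e^{q\Delta_jF_s}-1-q\Delta_jF_s\big)\Big)\le Kq^2e^{K|q|}e^{-2\lambda(t-s)}\phi(s).$$
Thus $\log\nu_t(e^{q(y_i-\nu_t(y_i))})\le Ke^{K|q|}$. At $|q|=(\log\log n)/(2K)$ the right side is at most $\log n$. Markov's inequality gives, after enlarging $K$,
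$$\nu_t\big(|y_i-\nu_t(y_i)|>K\omega_n\big)\le2n^{-2},\qquad t\in[0,\infty].\tag{13}$$

*Step 2: smoothing of bounded functions.* Say that $x$ is *settled at time $t$* if $|\nu_u(y_i)-\mu(y_i)|\le\sqrt{\log n}$ for all $i$ and all $u\ge t$. Suppose this holds and $u\ge t$. By (9) and (13), all flip rates are at least $e^{-K\omega_n}$ outside a set of $\nu_u$-measure $2/n$. Hence, for $0\le F\le1$,
$$\nu_u(|\nabla F|^2)\le e^{K\omega_n}\nu_u(\Gamma(F))+1.\tag{14}$$

Let $0\le f\le1$, $T\ge t+1$ and $0\le s\le T-1$. For each $u\in[0,1]$, (8) gives
$$\nu_s(|\nabla P_{T-s}f|^2)\le Ke^{-2\lambda(T-s)}\nu_{T-u}(|\nabla P_uf|^2).$$
Insert (14) and integrate over $u$. By (3), $\int_0^1\nu_{T-u}(\Gamma(P_uf))\,du\le1$. Therefore
$$\nu_s(|\nabla P_{T-s}f|^2)\le e^{K\omega_n-2\lambda(T-s)}.\tag{15}$$
Inequality (14) also holds for $\mu$. The same argument from a stationary start gives
$$\mu(|\nabla P_sf|^2)\le e^{K\omega_n-2\lambda s},\qquad s\ge1.\tag{16}$$

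*Step 3: the window.* Suppose $d_x(t)\le1-\varepsilon$. Then $d_x(u)\le1-\varepsilon$ for all $u\ge t$. Lemma 2.1 and (12) give $|\nu_u(y_i)-\mu(y_i)|\le K\varepsilon^{-1/2}$, so $x$ is settled at time $t$.

For $0\le f\le1$ and $s\ge1$, apply Lemma 2.1 to $P_sf$ and the measures $\nu_t,\mu$. By (12), (15) and (16),
$$|\nu_{t+s}(f)-\mu(f)|\le\varepsilon^{-1/2}e^{K\omega_n-\lambda s}.$$
Taking $s$ to be a large multiple of $\omega_n$ proves the first assertion and (10).

*Step 4: the upper bound.* By (2) and (8), $|\nu_u(y_i)-\mu(y_i)|\le K\sqrt ne^{-\lambda u}$. So every $x$ is settled at time $t_*=(\log n)/(2\lambda)$. For $T\ge t_*+1$, (15) with $s=0$ bounds $|\nabla P_Tf|$ at every configuration. Then (2) gives $d(T)\le2\sqrt n\,e^{K\omega_n-\lambda T}$, as required.

*Step 5: the lower bound.* The function $x_i$ has Dirichlet form $\mu(v_i)\le{\rm Var}_\mu(x_i)$. Jensen's inequality for its spectral measure gives ${\rm Cov}_\mu(x_i,P_tx_i)\ge e^{-t}\mu(v_i)$. By (9), at every configuration at least half the sites have $|y_i|\le\sqrt2B$. Hence
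$$\sum_i{\rm Cov}_\mu(x_i,P_tx_i)\ge ne^{-t}/K.$$
Put $f_x(z)=\langle x,z\rangle$. The left side is the average of $P_tf_x(x)-\mu(f_x)$ over $x\sim\mu$, so some $x$ has $\nu_t(f_x)-\mu(f_x)\ge ne^{-t}/K$. If $d(t)\le1-\varepsilon$, Lemma 2.1 and (12) bound this difference by $K\sqrt{n/\varepsilon}$. This forces $t\ge\frac12\log n-K_\varepsilon$. ∎

## 4 Gaussian toolbox

### 4.1 Nets and regression

The unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points. For a symmetric matrix $V$, the norm $\|V\|$ is at most twice the maximum of $|u^\top Vu|$ over this net.

Let $(Y,a)$ be jointly Gaussian. Suppose that $Y$ is a centered scalar and that the vector $a$ has invertible covariance $\Sigma$. With $\chi={\rm Cov}(a,Y)$,
$$Y=\chi^\top\Sigma^{-1}(a-\mathbb Ea)+Y^\perp,\tag{17}$$
where $Y^\perp$ is a centered Gaussian variable, independent of $a$, of variance at most ${\rm Var}(Y)$.

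### 4.2 A weighted count of local maxima

For $\beta>0$, $\mathbf h\in\mathbb R^n$ and a standard Gaussian $Z$, define
$$\mathsf A(\beta,\mathbf h)=\sup_{0<t\le1}\frac{(t\beta)^2}n\sum_{i=1}^n\mathbb E\,e^{-t|h_i+\beta Z|},\qquad N=\frac n{\beta^2}.\tag{18}$$
This is an analogue of the AT expression $\beta^2\mathbb E\,{\rm sech}^4(h+\beta\sqrt qZ)$ at overlap $q=1$, maximized over all higher temperatures.

**Lemma 4.1.** *Let $\kappa\ge1$, $n\ge2\kappa$, $0\le\rho\le\kappa\beta^2/n$ and $\mathsf A(\beta,\mathbf h)\le\alpha\le1/(32\kappa)$. For each $\tau\in\{\pm1\}^n$, let $a(\tau)$ be Gaussian with mean $(\tau_ih_i)_i$ and covariance $(\beta^2-\rho)I+\rho\mathbf 1\mathbf 1^\top$. Then, for $0<t\le1$,*
$$\sum_\tau\mathbb E\Big[\mathbf 1\{a(\tau)\ge0\}\prod_i\big(1+e^{-ta_i(\tau)}\big)\Big]\le2e^{12\alpha N/t^2}.$$

*Proof.* Take independent $\eta_i\sim N(h_i,\beta^2-\rho)$ and $\zeta\sim N(0,\rho)$. Then $a(\tau)$ has the law of $(\tau_i\eta_i+\zeta)_i$. The sum therefore equals $\mathbb E\prod_iF(\eta_i,\zeta)$, where
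$$F(\eta,\zeta)=\sum_{s=\pm1}\mathbf 1\{s\eta+\zeta\ge0\}\big(1+e^{-t(s\eta+\zeta)}\big).$$
If $|\eta|>|\zeta|$, exactly one sign contributes. In all cases $F\le4$. With $t'=\min(t,1/|\zeta|)$ we obtain
$$F(\eta,\zeta)\le1+3e^{-t(|\eta|-|\zeta|)_+}\le1+3e\cdot e^{-t'|\eta|}.$$
Since $\rho\le\beta^2/2$, the density of $\eta_i$ is at most $\sqrt2$ times that of $h_i+\beta Z$. By (18) and $3\sqrt2e<12$,
$$\mathbb E\Big[\prod_iF(\eta_i,\zeta)\,\Big|\,\zeta\Big]\le e^{12\alpha N/t'^2}\le e^{12\alpha N(t^{-2}+\zeta^2)}.$$
Finally, $\mathbb Ee^{12\alpha N\zeta^2}\le(1-24\alpha\kappa)^{-1/2}\le2$. □

## 5 Application: the SK and mixed p-spin models

### 5.1 Model and results

Let $\beta_2,\dots,\beta_n\ge0$ satisfy
$$\sum_p\beta_p^2=\beta^2>0,\qquad\sum_pp^3\beta_p^2\le\kappa\beta^2.\tag{19}$$
For $I\subseteq[n]$ with $|I|=p\ge2$, let the $W_I$ be independent centered Gaussians of variance $\beta_p^2/\binom{n-1}{p-1}$. For a deterministic $\mathbf h\in\mathbb R^n$, set
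$$H(x)=\sum_IW_I\prod_{i\in I}x_i+\langle\mathbf h,x\rangle,\qquad\mu\propto e^H.$$
For each fixed $x$ we have $y_i(x)\sim N(h_i,\beta^2)$. The $\beta_p$ and $\mathbf h$ may depend on $n$. In this section $C$ denotes constants depending only on $\kappa$.

**Theorem 5.1 (Mixed p-spin models with small AT parameter).** *For every $\kappa$ there are $\alpha_0,C>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and $B_0\ge1$, and let $n\ge n_0(\kappa,\alpha,B_0)$. Assume (19), $\beta\le B_0$ and $\mathsf A(\beta,\mathbf h)\le\alpha$. Put $\lambda=1-C\sqrt\alpha$.*

*(i) With probability at least $1-e^{-n}-12e^{-\alpha n/\beta^2}$, the gradient bound (8) holds, ${\rm gap}_{\rm ct}(\mu)\ge\lambda$, and*
$$t^{\rm lazy}_{\rm mix}(\varepsilon)\le\lceil20n\log(n/\varepsilon)\rceil\quad\text{for all }\varepsilon\in(0,1).$$

*(ii) Suppose also that $|\mathbf h|\le B_0\sqrt n$ and $\max_i|h_i|\le B_0\sqrt{\log n}$. Fix $\varepsilon\in(0,1/2)$, and let $n$ be large in terms of $\varepsilon$ as well. Outside a further event of probability at most $1/n$, the conclusions of Theorem 3.8 hold. In particular there is cutoff with window $O(\log n/\log\log n)$.*

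*The constants $K$ depend only on $(\kappa,\alpha,B_0)$.*

**Corollary 5.2 (Uniform fields).** *For every $\kappa$ there are $\gamma_0,C>0$ such that the following holds. Assume (19), and fix $\gamma\ge\gamma_0$, $\beta>0$ and $\mathbf h=h\mathbf 1$ satisfying (1). For each fixed $\varepsilon\in(0,1/2)$, with probability $1-O(1/n)$,*
$$\tfrac12\log n-O(1)\le t_{\rm mix}(1-\varepsilon)\le t_{\rm mix}(\varepsilon)\le\big(\tfrac12+C\gamma^{-1/2}\big)\log n,$$
$$t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)=O\Big(\frac{\log n}{\log\log n}\Big),$$
$${\rm gap}_{\rm ct}(\mu)\ge1-C\gamma^{-1/2},\qquad t^{\rm lazy}_{\rm mix}(\varepsilon)\le\lceil20n\log(n/\varepsilon)\rceil.$$
*The same holds, with universal $\gamma_0$ and $C$, for the SK model of Section 1.2. The implicit constants may depend on the fixed parameters.*

From now on we assume the hypotheses of Theorem 5.1(i), with $\alpha_0\le1/(32\kappa)$ and $n\ge2\kappa$.

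### 5.2 Hessian submatrices at a local maximum

For $\tau\in\{\pm1\}^n$ and $A\subseteq[n]$ define
$$a_i=\tau_iy_i(\tau),\qquad R=\beta/\sqrt\alpha,\qquad b_i=\min(a_i,R),\qquad b(A)=\sum_{i\in A}b_i.$$
The configuration $\tau$ is a local maximum of $H$ exactly when $a\ge0$. Set
$$\ell(A)=\alpha+b(A)/N,\qquad\mathcal J(A)=\max\{\|J(x)_{A,A}\|:x=\tau\text{ on }A^c\}.$$

**Proposition 5.3 (Estimates at all scales).** *With probability at least $1-e^{-n}-12e^{-\alpha N}$, we have $\max_x\|J(x)\|\le C\beta$, and every local maximum $\tau$ satisfies*
$$\sum_ie^{-tb_i}\le28\alpha N/t^2\qquad(t=1,\tfrac12,\tfrac14,\dots),\tag{20}$$
$$|A|\le CN\alpha^{1/3}\ell(A)^{2/3},\qquad\mathcal J(A)\le C\alpha^{1/6}\ell(A)^{1/3}\qquad(A\subseteq[n]).\tag{21}$$

*Proof.* *Step 1: global bounds.* For distinct $i,j,k$,
$$\rho:=\sum_{I\ni i,j}{\rm Var}(W_I)=\sum_p\beta_p^2\frac{p-1}{n-1}\le\frac{\kappa\beta^2}n,\qquad\sum_{I\ni i,j,k}{\rm Var}(W_I)\le\frac{\kappa\beta^2}{n^2}.\tag{22}$$
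For a configuration $x$ and a unit vector $u$, let
$$Y=u^\top J(x)u=\sum_IW_I\sum_{\substack{i,j\in I\\i\ne j}}u_iu_j\prod_{k\in I\setminus\{i,j\}}x_k.$$
Cauchy–Schwarz over the $p(p-1)$ ordered pairs gives
$${\rm Var}(Y)\le\sum_p\beta_p^2\,\frac{p(p-1)^2}{n-1}\le\frac\kappa N.$$
A union bound over $x$ and a net shows that $\mathcal G=\{\max_x\|J(x)\|\le C\beta\}$ has probability at least $1-e^{-n}$. Since $y(x)-\mathbf h=\int_0^1J(sx)x\,ds$, on $\mathcal G$ we also have
$$\max_x|y(x)-\mathbf h|\le C\beta\sqrt n.\tag{23}$$

*Step 2: counting.* For fixed $\tau$, we have $a_i=\tau_ih_i+\sum_{I\ni i}W_I\prod_{k\in I}\tau_k$. So $a$ has covariance $\Sigma=(\beta^2-\rho)I+\rho\mathbf 1\mathbf 1^\top$, and Lemma 4.1 applies. To pass from $a$ to $b$, note that
$$1+e^{-tb_i}\le(1+e^{-ta_i})(1+e^{-tR}),\qquad ne^{-tR}\le\frac n{(tR)^2}=\frac{\alpha N}{t^2}.$$
Hence
$$\sum_\tau\mathbb E\Big[\mathbf 1\{a\ge0\}\prod_i(1+e^{-tb_i})\Big]\le2e^{13\alpha N/t^2}.\tag{24}$$
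By Markov's inequality, outside an event of probability $2e^{-\alpha N/t^2}$, the product is at most $e^{14\alpha N/t^2}$ at every local maximum. Since $\log(1+z)\ge z/2$ on $[0,1]$, this gives (20) for this value of $t$.

*Step 3: conditioning on the local fields.* Fix $\tau$, a nonempty set $A$, a configuration $x$ equal to $\tau$ on $A^c$, and a unit vector $u$ supported on $A$. Decompose $Y$ as in (17). In $\chi_k={\rm Cov}(a_k,Y)$, separate the pairs $(i,j)$ that contain $k$ from the others. By (22),
$$|\chi_k|\le\kappa\beta^2\Big(\frac{2|u_k|\,\|u\|_1}n+\frac{\|u\|_1^2}{n^2}\Big),\qquad\text{so}\qquad|\chi|\le\frac{3\kappa\beta^2\sqrt{|A|}}n.$$
Also $\|\Sigma^{-1}\|\le2/\beta^2$, and (23) bounds $|a-\mathbb Ea|$. Thus, on $\mathcal G$,
$$|Y-Y^\perp|\le C\sqrt{|A|/N}\tag{25}$$
for all such choices simultaneously.

Put $\mathfrak m(A)=3|A|+tb(A)+14\alpha N/t^2$, which is a function of $a$. The variable $Y^\perp$ is independent of $a$ and has variance at most $\kappa/N$. So on $\{a\ge0\}$,
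$$\mathbb P\Big(|Y^\perp|>\sqrt{2\kappa\,\mathfrak m(A)/N}\;\Big|\;a\Big)\le2e^{-\mathfrak m(A)}.$$
For each $A$ there are at most $18^{|A|}\le e^{3|A|}$ choices of $x$ and of $u$ in a net. Moreover $\sum_Ae^{-tb(A)}=\prod_i(1+e^{-tb_i})$. By (24), the probability that the threshold is exceeded for some local maximum $\tau$ and some $A,x,u$ is at most $4e^{-\alpha N/t^2}$.

*Step 4: choosing the scale.* We may assume $\alpha N\ge1$, since the probability bound is otherwise vacuous. Summed over $t=2^{-k}$, $k\ge0$, the failure probabilities in Steps 2 and 3 total at most $12e^{-\alpha N}$. Work on $\mathcal G$ and outside these events.

The inequality $1\le e^{-tb_i}+tb_i$ and (20) bound $|A|$. The net bound, (25) and the threshold for $Y^\perp$ then bound $\mathcal J(A)$. For every dyadic $t\le1$ we obtain
$$\frac{|A|}N\le\frac{28\alpha}{t^2}+t\ell(A),\qquad\mathcal J(A)^2\le C\Big(\frac\alpha{t^2}+t\ell(A)\Big).$$
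Choose $t$ within a factor of two of $(\alpha/\ell(A))^{1/3}\le1$. This gives (21). □

### 5.3 Drift certificate: weighted distance to a ground state

Work on the event of Proposition 5.3, and let $\tau$ maximize $H$. Define
$$D(x)=\{i:x_i\ne\tau_i\},\qquad\Psi(x)=\frac{b(D(x))}N,\qquad S(x)=\{i:|y_i(x)-y_i(\tau)|>b_i/2\}.$$
Since $a_i\ge b_i$,
$$\tau_iy_i(x)\ge b_i/2\qquad\text{for }i\notin S(x).\tag{26}$$

**Lemma 5.4.** *If $\alpha_0$ is small enough, then for every $x$,*
$$b(S(x))\le\tfrac12N(\alpha+\Psi(x)),\qquad L\Psi(x)\le-\tfrac12\Psi(x)+113\alpha.$$

*Proof.* Write $D=D(x)$, $S=S(x)$ and $A=D\cup S$. We have
$$y(x)-y(\tau)=\int_0^1J(\tau+s(x-\tau))(x-\tau)\,ds.$$
Each Hessian here is an average of Hessians at configurations equal to $\tau$ outside $D$. So the restriction of $y(x)-y(\tau)$ to $S$ has norm at most $2\sqrt{|D|}\,\mathcal J(A)$. By the definition of $S$, Cauchy–Schwarz and (21),
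$$b(S)\le4\sqrt{|S||D|}\,\mathcal J(A)\le4|A|\,\mathcal J(A)\le C\sqrt\alpha\,\big(\alpha N+b(S)+b(D)\big).$$
The first claim follows once $C\sqrt{\alpha_0}\le1/3$.

An update at $i$ produces $-\tau_i$ with probability $\pi_i=(1+e^{2\tau_iy_i(x)})^{-1}$. By (26), $\pi_i\le e^{-b_i}$ outside $S$. Using $be^{-b}\le e^{-b/2}$ and (20) with $t=1/2$,
$$L\Psi=-\Psi+\frac1N\sum_ib_i\pi_i\le-\Psi+\frac{b(S)}N+112\alpha.$$
The second claim now follows from the first. □

Set $r=452\alpha$. Then $L\Psi\le-r/4$ on $\{\Psi\ge r\}$. Also $0\le\Psi\le R\beta^2$ and $|\Delta_i\Psi|\le R\beta^2/n$. So Assumption 3.1 holds for every $B\ge B_0^3/\sqrt\alpha$.

### 5.4 Hessian certificate: summing over field levels

For $S\subseteq[n]$ define $w^S_i=1$ if $i\in S$, and $w_i^S=\min(1,4e^{-b_i})$ otherwise. Let
$$\mathcal W=\{w^S:b(S)\le2rN\}\subset[e^{-R},1]^n.$$

**Lemma 5.5.** *For large $n$, this family satisfies (a)–(c) of Assumption 3.2 with $\theta=C\sqrt\alpha$.*

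*Proof.* For large $n$ we have $R\le2rN$. Every singleton is then an allowed set $S$, which gives (a).

Let $x\in\mathcal A$. Lemma 5.4 gives $b(S(x))\le2rN$. By (26) and ${\rm sech}^2z\le4e^{-2|z|}$, we have $v(x)\le w^{S(x)}$. This is (b).

For (c), let $T_k=\{i:k\le b_i<k+1\}$ for $k\ge0$. Apply (20) with a dyadic $t\in(\frac1{2(k+1)},\frac1{k+1}]$. It gives $|T_k|\le C\alpha N(k+1)^2$, and hence $b(T_k)\le C\alpha N(k+1)^3$.

Let $S,S'$ be allowed sets. Partition $[n]$ into $U_0=S\cup T_0$ and $U_k=T_k\setminus S$ for $k\ge1$. Define $U'_l$ from $S'$ in the same way. On $U_k$ we have $(w_i^S)^{1/2}\le2e^{-k/2}$, and likewise on $U'_l$. The set
$$A_{kl}=D(x)\cup S\cup S'\cup T_k\cup T_l$$
contains $D(x)$, $U_k$ and $U'_l$, and satisfies $\ell(A_{kl})\le C\alpha(k+l+1)^3$. By (21),
$$\|J(x)_{U_k,U'_l}\|\le\mathcal J(A_{kl})\le C\sqrt\alpha\,(k+l+1).$$
Summing over the blocks,
$$\|(w^S)^{1/2}J(x)(w^{S'})^{1/2}\|\le C\sqrt\alpha\sum_{k,l\ge0}(k+l+1)e^{-(k+l)/2}\le C\sqrt\alpha.\qquad\square$$

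### 5.5 Choice of parameters and proofs of the results

*Proof of Theorem 5.1.* Choose $\alpha_0$ so that Lemma 5.4 applies and the value of $\theta$ in Lemma 5.5 is at most $1/25$. Choose $B$ larger than $CB_0$, $B_0^3/\sqrt\alpha$ and $e^{B_0/\sqrt\alpha}$. Both certificates then hold on the event of Proposition 5.3. Theorem 3.6 and Corollary 3.7 prove (i).

For (ii) it remains to verify (9), after enlarging $B$. Its first bound follows from (23). For the second we use a standard cavity identity. Write $H=H^{[i]}+x_iy_i$, where neither $H^{[i]}$ nor $y_i$ depends on $x_i$. Let $\langle\cdot\rangle$ be the Gibbs average for $H^{[i]}$. For $q\ge0$,
$$\mu(e^{q|y_i|})=\frac{\langle e^{q|y_i|}\cosh y_i\rangle}{\langle\cosh y_i\rangle}\le\langle e^{(q+1)|y_i|}\rangle.$$
The couplings in $y_i$ are independent of those in $H^{[i]}$. Taking $q=\sqrt{\log n}$ gives
$$\mathbb E\,\mu(e^{q|y_i|})\le2\exp\big\{(q+1)|h_i|+(q+1)^2\beta^2/2\big\}\le n^{K_1},$$
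with $K_1$ depending only on $B_0$. With probability at least $1-1/n$, we therefore have $\mu(e^{q|y_i|})\le n^{K_1+2}$ for all $i$. Jensen's inequality gives $\mu(|y_i|)\le(K_1+2)\sqrt{\log n}$. Theorem 3.8 now applies. ∎

*Proof of Corollary 5.2.* Put $z=h/\beta$, and let $\varphi$ be the standard Gaussian density. Then
$$\mathsf A(\beta,h\mathbf 1)=\sup_{0<s\le\beta}s^2\,\mathbb Ee^{-s|z+Z|}.$$
If $s\ge2z$, the bound $\varphi(u-z)\le\varphi(z)e^{z|u|}$ and (1) give
$$s^2\,\mathbb Ee^{-s|z+Z|}\le\frac{2s^2\varphi(z)}{s-z}\le4\beta\varphi(z)\le2e^{-\gamma/2}.$$
If $s<2z$, splitting according to whether $Z\ge-z/2$ gives
$$s^2\,\mathbb Ee^{-s|z+Z|}\le s^2e^{-sz/2}+4z^2e^{-z^2/8}\le C/z^2\le C/\gamma.$$
So $\mathsf A(\beta,h\mathbf 1)\le C/\gamma$. Apply Theorem 5.1 with $\alpha=C/\gamma$ and $B_0=\max(1,\beta,h)$.

The SK model of Section 1.2 is the case $\kappa=8$ with the single coefficient $\beta_2=\beta\sqrt{1-1/n}$. The right side of (1) increases with $\beta$, so (1) also holds for this smaller value. ∎
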